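\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Short Convergence Proof for an Optimization Method Based on Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Wang derived an optimization method from an optimal control problem (OCP) with control weight $R$ and terminal time $N$. Their main theorem says that it converges linearly to a nondegenerate minimizer $x_*$ of $f$, with constant $(R/(R+f^{(2)}(x_*)))^{N+1}$. We prove this theorem by passing to the limit in one identity, which is the defining recursion of the method rewritten for the distance to $x_*$. The recursion is neither solved nor differentiated, the Newton direction is not used, and no third derivative is needed. The same identity handles several variables and the variant with varying step sizes.
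\end{abstract}

\section{Introduction}

Iterative methods for optimization problems (OPs) usually contain parameters, and to choose them one needs to know how they affect the speed of convergence. Zhang and Wang \cite{zw} obtained from an OCP a method with two parameters, the control weight $R$ and the terminal time $N$, which reduces to Newton's method when $R=0$. Their main result \cite[Thm.~1]{zw} gives its exact linear convergence constant in terms of $R$ and $N$.

The step of the method is defined by a backward recursion, and the proofs known to us either differentiate this recursion or solve it. In \cite{zw} it is differentiated, the derivatives at the minimizer are found by induction, and the iteration map is expanded by Taylor's formula. Wang, Xu, Guo, and Zhang \cite{wxgz} sum a geometric series, express the step through the Newton direction, and differentiate the resulting formula. Li, Ni, and Zhang \cite{lnz}, who prove local linear convergence of a damped version, also reach this formula by viewing the recursion as a Richardson iteration and tracking its distance to the Newton direction. From that viewpoint the method is a Newton-iterative method, whose rate is covered by the classical analysis based on the derivative of the iteration map and Ostrowski's theorem \cite[Secs.~10.1 and 10.3]{or}.

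In this paper we track the distance to the minimizer itself. The ideal step $x-x_*$ satisfies the recursion up to an error $o(|x-x_*|)$. Hence, in the limit, each of the $N+1$ stages multiplies the remaining distance by $R/(R+f^{(2)}(x_*))$, which gives the theorem. The fact behind this is old: $x-x_*$ solves the Newton equation up to a Taylor remainder. It underlies the textbook analysis of Newton's method \cite[Sec.~10.2]{or} and has been applied to inner iterations for ill-posed problems \cite{hanke}. The convergence constant is not new either. Our contribution is the shorter proof, which relies on none of the cited results.

Section II recalls the method. Section III proves the theorem, compares the proof with the earlier ones, and then treats several variables and varying step sizes. Section IV concludes.

\section{The iteration obtained by the optimal control method}

To the OP $\min_x f(x)$, Zhang and Wang attach the OCP
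\begin{align}
\min_u \sum_{k=0}^{N}\Big[f(x_k)+\frac12 u_k^{T}Ru_k\Big]+f(x_{N+1})
\quad\mbox{subject to } x_{k+1}=x_k+u_k, \label{ocp}
\end{align}
written here with the factor $1/2$ of \cite{wxgz}. The weight $R$ is positive definite and $N\ge0$ is an integer. By linearizing the optimality conditions and freezing the derivatives at the current point, they arrive at the iteration
\begin{align}
x_{k+1}&=x_k-\bar g_0(x_k), \label{iter}\\
(R+f^{(2)}(x))\,\bar g_l(x)&=f'(x)+R\,\bar g_{l+1}(x),\quad l=N,\dots,0,\qquad \bar g_{N+1}=0. \label{rec}
\end{align}
We take \eqref{iter}-\eqref{rec} as the definition of the method, so \eqref{ocp} plays no part in the proofs.

\begin{remark}
For $l=N$, \eqref{rec} gives $\bar g_N=(R+f^{(2)})^{-1}f'$, the terminal value prescribed in \cite{zw}. Thus \eqref{iter}-\eqref{rec} is exactly the scheme of \cite[Thm.~1]{zw}.
\end{remark}

\section{The proposed proof and convergence analysis}

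Throughout, $f$ is twice differentiable near $x_*$ and $f^{(2)}$ is continuous at $x_*$. This is weaker than the existence of three derivatives assumed in \cite{zw}. We begin with the main theorem of \cite{zw}, which is formulated there in scalar form.

\begin{theorem}\label{thm1}
Let $x$ and $R>0$ be scalars, let $f'(x_*)=0$ and $f^{(2)}(x_*)>0$, and put
\begin{align*}
q=\frac{R}{R+f^{(2)}(x_*)}\in(0,1).
\end{align*}
For every $c\in(q^{N+1},1)$ there is $\delta>0$ such that, if $0<|x_0-x_*|<\delta$, then \eqref{iter}-\eqref{rec} is well defined and
\begin{align}
0<|x_k-x_*|\le c^k|x_0-x_*|,\qquad
\lim_{k\to\infty}\frac{x_{k+1}-x_*}{x_k-x_*}=q^{N+1}. \label{claim}
\end{align}
\end{theorem}

\begin{proof}
For $x\ne x_*$ near $x_*$ we have $R+f^{(2)}(x)>0$, so we may define $r_l(x)=1-\bar g_l(x)/(x-x_*)$. This is the fraction of the error that remains after the step $\bar g_l(x)$. Divide \eqref{rec} by $x-x_*$ and subtract both sides from $R+f^{(2)}(x)$:
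\begin{align}
(R+f^{(2)}(x))\,r_l(x)=R\,r_{l+1}(x)+\Big[f^{(2)}(x)-\frac{f'(x)}{x-x_*}\Big]. \label{key}
\end{align}
As $x\to x_*$, both terms in the bracket tend to $f^{(2)}(x_*)$, the second because $f'(x_*)=0$. So if $r_{l+1}$ tends to $a$, then $r_l$ tends to $qa$. Since $r_{N+1}=1$,
\begin{align}
\lim_{x\to x_*}r_l(x)=q^{N+1-l}. \label{lim}
\end{align}
Choose $\delta$ so that $r_0(x)$ is defined and lies in $(0,c)$ whenever $0<|x-x_*|<\delta$. By \eqref{iter}, $x_{k+1}-x_*=r_0(x_k)(x_k-x_*)$. The iterates therefore stay in this punctured interval and satisfy the bounds in \eqref{claim}. In particular $x_k\to x_*$, so $r_0(x_k)\to q^{N+1}$.
\end{proof}

\begin{remark}
The requirement that $x_0$ be near $x_*$ is implicit in \cite{zw}, whose proof is a Taylor expansion at $x_*$. It cannot be dropped: for $f(x)=-\cos x$ and $x_*=0$, the iteration started at $2\pi$ never moves. In the omitted case $x_0=x_*$, all iterates equal $x_*$.
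\end{remark}

\begin{remark}
The shortest earlier route known to us \cite{wxgz,lnz} has two parts. One first solves \eqref{rec} to get
\begin{align*}
\bar g_0(x)=\Big[1-\Big(\frac{R}{R+f^{(2)}(x)}\Big)^{N+1}\Big]\frac{f'(x)}{f^{(2)}(x)}.
\end{align*}
This formula does not involve $x_*$, so one must then relate it to $x-x_*$, by differentiating it or by estimating the error of the Newton direction. The proof above takes the limit before iterating the recursion. The inhomogeneous term of \eqref{key} then vanishes, so there is no series to sum and no formula for $\bar g_0(x)$ to find. Moreover, $r_0$ is already the error ratio in \eqref{claim}, so nothing has to be converted afterwards.
\end{remark}

Since \cite{zw} speaks of Hessian and weight matrices, we show that the argument is not tied to one variable. Let $x\in\mathbb R^n$, let $f'$ and $f^{(2)}$ be the gradient and the Hessian, and let $R$ be symmetric positive definite. Write $\|v\|=(v^TRv)^{1/2}$, and let $\rho$ denote the spectral radius.

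\begin{theorem}\label{thm2}
Let $f'(x_*)=0$, let $H=f^{(2)}(x_*)$ be positive definite, and put $Q=(R+H)^{-1}R$. Then, as $x\to x_*$,
\begin{align}
x-\bar g_0(x)-x_*=Q^{N+1}(x-x_*)+o(\|x-x_*\|), \label{vec}
\end{align}
and $\|Q^{N+1}\|=\rho(Q)^{N+1}<1$. For every $c\in(\rho(Q)^{N+1},1)$ and all $x_0$ close enough to $x_*$, the iteration \eqref{iter}-\eqref{rec} is well defined and $\|x_{k+1}-x_*\|\le c\|x_k-x_*\|$ for all $k$.
\end{theorem}

\begin{proof}
Near $x_*$ the matrix $R+f^{(2)}(x)$ is invertible, and its inverse tends to $(R+H)^{-1}$ as $x\to x_*$. Put $e=x-x_*$ and $e_l=e-\bar g_l(x)$. Subtracting both sides of \eqref{rec} from $(R+f^{(2)}(x))e$ gives the undivided form of \eqref{key},
\begin{align*}
(R+f^{(2)}(x))\,e_l=R\,e_{l+1}+[f^{(2)}(x)e-f'(x)].
\end{align*}
Both terms in the bracket are $He+o(\|e\|)$. So if $e_{l+1}=Ae+o(\|e\|)$ for a constant matrix $A$, then $e_l=QAe+o(\|e\|)$. Since $e_{N+1}=e$, we obtain \eqref{vec}.

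For the inner product $u^TRv$, the matrix $R^{-1}H$ is self-adjoint and positive definite, so it has an orthonormal eigenbasis with eigenvalues $\lambda_i>0$. In this basis $Q=(I+R^{-1}H)^{-1}$ is diagonal with entries $1/(1+\lambda_i)$. Hence $\|Q^{N+1}\|=\rho(Q)^{N+1}<1$. By \eqref{vec}, $\|e_0\|\le c\|e\|$ on some ball centered at $x_*$, and iterates that start in this ball remain in it.
\end{proof}

Finally, we return to scalars and consider Algorithm 1 of \cite{zw}, which makes $N+1$ steps of varying size:
\begin{align}
x_{k+1}=x_k-\bar g_k(x_k),\quad k=0,\dots,N. \label{alg}
\end{align}
Its error factors can be read from \eqref{lim}.

\begin{theorem}\label{thm3}
Under the assumptions of Theorem \ref{thm1}, the iterates of \eqref{alg} satisfy, for $k=0,\dots,N$,
\begin{align}
\lim_{x_0\to x_*}\frac{x_{k+1}-x_*}{x_k-x_*}=q^{N+1-k},\qquad
\lim_{x_0\to x_*}\frac{x_{k+1}-x_*}{x_0-x_*}=\prod_{i=0}^{k}q^{N+1-i}. \label{vary}
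\end{align}
\end{theorem}

\begin{proof}
By \eqref{lim}, all of $r_0,\dots,r_N$ take values in $(0,1)$ on a punctured interval centered at $x_*$. For $x_0$ in this interval, $x_{k+1}-x_*=r_k(x_k)(x_k-x_*)$ gives $0<|x_k-x_*|\le|x_0-x_*|$. The first limit now follows from \eqref{lim}, and the second by multiplication.
\end{proof}

\begin{remark}
In \cite[Thm.~2]{zw} the constants in \eqref{vary} are stated as upper bounds for the absolute values of the ratios, with no remainder term. That statement has to be read asymptotically, as in Theorem \ref{thm3}. Indeed, take $f(x)=x^2/2+x^3/3$, $x_*=0$, and $R=N=1$, so that $q=1/2$. For every $x_0>0$, \eqref{alg} gives
\begin{align*}
x_1=\frac{1+2x_0}{1+x_0}\cdot\frac{x_0}{4}>q^2x_0,\qquad x_2=\frac{x_1}{2}>q^3x_0 .
\end{align*}
\end{remark}

\section{Conclusion}

The convergence theorem of Zhang and Wang follows by letting $x\to x_*$ in the single identity \eqref{key}. The proof also explains the form of the constant: there is one factor $R/(R+f^{(2)}(x_*))$ for each of the $N+1$ stages of the recursion. It needs only a second derivative that is continuous at the minimizer, and it carries over to matrix weights and to varying step sizes.

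\end{document}
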